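# A Short Proof of the Two-Stage Dynamics of Two-Layer Linear Networks

Claude

*Autonomous unpublished manuscript*

A two-layer linear network trained from a small initialization first learns a feature vector at almost constant loss, and then fits the labels. Huang, Chen, Xu, Wang and Suzuki stated a non-asymptotic theorem describing these two stages for gradient descent. We give a short, self-contained proof. The AM–GM inequality shows that one potential never increases and that the loss obeys a logistic inequality. These two facts give both stages, and an induction with a single hypothesis gives the estimates for individual neurons. The original statement is false in four parameter regimes, so we prove it with four corrections and give a counterexample for each. Our version is otherwise stronger: the loss tends to zero geometrically, and no hypothesis depends on the target accuracy.

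## 1. Introduction

Linear networks are among the simplest models in which gradient descent learns features. Huang et al. [1] study a two-layer linear network on high-dimensional regression data $(\mathbf X,\mathbf y)$. Their main result, Theorem 4.1 of [1], divides training into two stages. In the first, every neuron acquires a component of prescribed size along $\mathbf X^\top\mathbf y$. In the second, the loss falls to a given accuracy in logarithmic time. Their argument follows each neuron through both stages, using one simultaneous induction on five claims and another on four.

We follow the loss instead. After rescaling, let $\ell$ be the squared residual, and let $\Delta=\|\mathbf y\|^2-\ell$ be the improvement over the zero predictor. Our main observation is that, for bounded weights,

$$\|\text{gradient}\|^2\ \ge\ \text{const}\cdot\ell\,\Delta .$$

Hence the ratio $\ell/\Delta$ contracts geometrically once $\Delta>0$. While $\Delta$ is small, this describes the escape from the origin. When $\ell$ is small, it describes linear convergence. The inequality needs neither aligned neurons nor balanced layers.

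The paper makes three contributions.

- We derive both stages from one monotone potential and one logistic inequality. The second stage takes one line.
- We remove the accuracy $\epsilon$ from the hypotheses, and bound the loss at every step of the second stage.
- We show that the statement in [1] cannot be proved exactly as printed. Section 4.2 lists the corrections, and Section 6 shows that none can be omitted.

## 2. Related Work

**Convergence of linear networks** Lower bounds on the gradient in terms of the loss go back to Polyak [2]. Arora et al. [3] obtain such a bound on whitened data from approximate balancedness and a *deficiency margin*. For scalar outputs, having a margin means $\Delta>0$, so theirs is the closest precedent for our inequality. We dispense with balancedness and use the current margin in place of the initial one. Later analyses of discrete gradient descent control the imbalance of the layers [4, 6] or a nearly conserved spectral gap [5]. Oymak and Soltanolkotabi [7] bound a weighted sum of the residual norm and the distance from initialization. Our potential is a variant of that idea, with the squared weight norm in place of the distance.

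**Stages of training** Logistic learning curves appear in the exact gradient flow solutions of Saxe et al. [8]. Xu and Ziyin [9] solve the flow for one-dimensional data using sums and differences of the two layers, and the same coordinates appear in our Lemma 5.3. Alignment at nearly constant loss is studied in [10, 11]. Comparing early gradient descent with a linear iteration is an established technique [12]. The coefficients $\rho_r$ and their linearized system are taken from [1]. Passing to a ratio is the classical way to solve a logistic equation, and [1] applies such a substitution to each $\rho_r^2$. We apply it to the loss. We know of no proof of the two-stage theorem other than the argument in [1].

## 3. Preliminaries

### 3.1. Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. For $\mathbf q\in\mathbb R^m$, let $\operatorname{rms}(\mathbf q)=\|\mathbf q\|/\sqrt m$. A superscript $+$ denotes the next iterate. Implied constants depend only on the sub-Gaussian bound below.

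### 3.2. Data Model

The model is that of [1]. Let $\boldsymbol\Sigma=\mathbf U\boldsymbol\Lambda\mathbf U^\top\in\mathbb R^{d\times d}$ be positive definite, with eigenvalues $\lambda_j$. The $n$ i.i.d. samples are

$$\mathbf x_i=\mathbf U\boldsymbol\Lambda^{1/2}\mathbf z_i,\qquad y_i=\langle\mathbf x_i,\boldsymbol\beta\rangle+\sigma_y\zeta_i .$$

The variables $z_{ij}$ and $\zeta_i$ are independent and centered, with variance one and sub-Gaussian norm bounded by a constant. The matrix $\mathbf X\in\mathbb R^{n\times d}$ has rows $\mathbf x_i^\top$. Put

$$\tau=\operatorname{tr}\boldsymbol\Sigma,\qquad b^2=\boldsymbol\beta^\top\boldsymbol\Sigma\boldsymbol\beta,\qquad s^2=b^2+\sigma_y^2>0,\qquad \Gamma=n\tau s^2,\qquad \gamma=\|\mathbf X^\top\mathbf y\|^2 .$$

### 3.3. Neural Network Model and Gradient Descent

The output is $\mathbf f=\frac1m\sum_{r=1}^m v_r\mathbf X\mathbf w_r$, and the loss is $L=\frac1{2n}\|\mathbf y-\mathbf f\|^2$. The initial weights are independent of each other and of the data. We take $\mathbf w_r(0)\sim\mathcal N(\mathbf 0,\sigma_0^2\mathbf I_d)$ and $v_r(0)$ uniform on $\{\pm v_0\}$, where $\sigma_0\ge0$ and $v_0>0$. Gradient descent is

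$$\mathbf w_r^+=\mathbf w_r+\frac{\eta}{mn}v_r\mathbf X^\top(\mathbf y-\mathbf f),\qquad v_r^+=v_r+\frac{\eta}{mn}\langle\mathbf w_r,\mathbf X^\top(\mathbf y-\mathbf f)\rangle. \tag{1}$$

The feature alignment and the unit of time are

$$\rho_r(t)=\langle\mathbf w_r(t)-\mathbf w_r(0),\mathbf X^\top\mathbf y\rangle,\qquad T=\frac{mn}{\eta\sqrt\Gamma}=\frac{m\sqrt n}{\eta s\sqrt\tau}.$$

## 4. Main Results

**Assumption 4.1.** *Let $K>0$. For a sufficiently large constant $C$ and a sufficiently small constant $c>0$:*

1. *The width satisfies $m\ge C\log(2n)$.*
2. *The first layer satisfies $\sigma_0\le K/\sqrt{n\Gamma}$.*
3. *The second layer satisfies $v_0\le K/\sqrt\Gamma$.*
4. *The learning rate satisfies $\eta\le c\,m\sqrt n/(s\sqrt\tau)$.*
5. *The number $\kappa=K^2\tau/\Gamma^{3/2}$ is at most $c$.*
6. *The covariance satisfies $\tau\ge Cn\|\boldsymbol\Sigma\|$.*

The setting of [1] has $K=\Theta(1)$, but our constants do not depend on $K$. Condition 5 makes the output small compared with the labels throughout the first stage. Condition 6 makes $\mathbf X\mathbf X^\top$ well conditioned.

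### 4.1. The Two Stages of Feature Learning

**Theorem 4.1.** *Under Assumption 4.1, the following holds with probability $1-O(n^{-2})$. The loss is non-increasing, and there is a step*

$$t_1=O\Big(T\log\frac{2K}{v_0\sqrt\Gamma}\Big) \tag{2}$$

*with these properties.*

- ***Stage 1.*** *For $t\le t_1$ we have $L(t)=(1+O(\kappa))\|\mathbf y\|^2/(2n)$. At the end of the stage,*
$$\operatorname{rms}(\mathbf v(t_1))=\Theta(K/\sqrt\Gamma),\qquad \operatorname{rms}(\boldsymbol\rho(t_1))=\Theta(K).$$
*If $4\sigma_0\sqrt{\log(mn)}\le v_0$, then (2) holds with $\Theta$ in place of $O$, and for every $r$,*
$$|v_r(t_1)|=\Theta(K/\sqrt\Gamma),\qquad |\rho_r(t_1)|=\Theta(K).$$
*In that case $v_r(t_1)$ and $\rho_r(t_1)$ both have the sign of $v_r(0)$.*

- ***Stage 2.*** *For $t\ge t_1$ we have $L(t)\le O(s^2/\kappa)\,e^{-\Omega((t-t_1)/T)}$. Thus, for every $\epsilon>0$, we have $L(t)\le\epsilon$ for all $t\ge t_2$, where*
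$$t_2=t_1+O\Big(T\log\Big(2+\frac{s^2}{\kappa\epsilon}\Big)\Big).$$

### 4.2. Comparison with the Original Statement

Write $\Gamma_0=n\tau b^2$. Theorem 4.1 of [1] makes two assertions, with $T$ defined using $b$ in place of $s$. The first is that at $t=C_1T\log(1/v_0)$,

$$|v_r(t)|=\Theta(\Gamma_0^{-1/2})\quad\text{and}\quad|\rho_r(t)|=\Theta(1)\qquad\text{for all } r. \tag{3}$$

The second is that $L(t)\le4\epsilon$ at some step

$$t=\Omega\big(T\log(1/v_0)+T\log(nb\tau/\epsilon)\big). \tag{4}$$

When $\sigma_y=O(b)$, the assumptions of [1], with their unspecified constants suitably chosen, imply our conditions 1–4 and 6 with $K=\Theta(1)$. For condition 2, combine their bounds $\sigma_0=O(1/(\sqrt{nd}\,b^2\tau))$ and $\tau b^2=\Omega(1)$ with $d\ge\tau/\|\boldsymbol\Sigma\|\ge n$.

Our estimates for individual neurons then read as (3). Assertion (4) follows because our loss bound holds at all large times. If $\epsilon\le1\le\tau$, then (4) also holds with $O$ in place of $\Omega$, since

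$$s^2/(\kappa\epsilon)=O(n^{3/2}b^5\tau^{1/2}/\epsilon)=O\big((nb\tau/\epsilon)^5\big).$$

The four corrections are as follows.

- **Scale.** Condition 5 is not stated in [1], although the proof there treats $\tau/\gamma^{3/2}$ as small. Without it, gradient descent can diverge.
- **Noise.** The paper allows $\sigma_y^2\le8nb^2$. When $\sigma_y\gg b$, the scales are set by $s$ rather than $b$.
- **Transition time.** The logarithm in $t_1$ must contain $\sqrt\Gamma$. For $v_0\le1/\Gamma$ this changes only the constant factor.
- **Individual neurons.** The claim for all $r$ needs $v_0$ to dominate $\sigma_0\sqrt{\log(mn)}$. Convergence and the root-mean-square estimates do not.

Table 1: What the convergence proofs keep track of.

| Work | Setting | Quantities controlled |
|---|---|---|
| [1] | As here | Every neuron in both stages, through nine inductive claims |
| [3] | Deep, whitened data | Balancedness and deficiency margin |
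| [4] | Two layers | Imbalance, margin and local smoothness |
| [5] | Two layers | A spectral gap, giving a rate that shrinks with the initialization |
| [6] | Two layers, scalar input | Residual, norm and imbalance in three regions |
| This paper | As in [1] | One potential and the ratio $\ell/\Delta$ |

## 5. Proof Sketch

This section fixes the normalization and states three lemmas. Appendix B proves them and deduces the theorem.

### 5.1. A Potential and a Logistic Inequality

By Lemma A.1, with high probability the eigenvalues of $\mathbf X\mathbf X^\top$ lie in $[2\tau/3,4\tau/3]$ and $\gamma=\Theta(\Gamma)$. The component of $\mathbf w_r$ orthogonal to the row space of $\mathbf X$ never moves and does not affect $\mathbf f$, $v_r$ or $\rho_r$. We discard it.

Next we change units. Put $R=\gamma^{1/4}/\|\mathbf X\|$ and

$$h=\frac{\eta\sqrt\gamma}{mn}=\Theta(1/T),\qquad \omega=\frac{2K}{R\sqrt\Gamma}=\Theta(\sqrt\kappa).$$

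Both $h$ and $\omega$ are as small as we need, by conditions 4 and 5. Divide $\mathbf X$ by $\|\mathbf X\|$, divide $\mathbf y$ by $\sqrt\gamma/\|\mathbf X\|$, and divide all weights, together with $v_0$ and $\sigma_0$, by $R$. Keeping the same letters and writing $\mathbf u=\mathbf X^\top\mathbf y$, we now have

$$\tfrac12\mathbf I\preceq\mathbf X\mathbf X^\top\preceq\mathbf I,\qquad\|\mathbf u\|=1,\qquad1\le\|\mathbf y\|^2\le2. \tag{5}$$

Conditions 2 and 3 become $\sqrt n\,\sigma_0\le\omega/2$ and $v_0\le\omega/2$.

Let $\mathbf A=[\mathbf w_1,\dots,\mathbf w_m]/\sqrt m$, $\mathbf a=\mathbf v/\sqrt m$ and $\boldsymbol\theta=(\mathbf A,\mathbf a)$, with $\|\boldsymbol\theta\|^2=\|\mathbf A\|_F^2+\|\mathbf a\|^2$. Then $\mathbf f=\mathbf X\mathbf A\mathbf a$, so $\|\mathbf f\|\le\|\boldsymbol\theta\|^2/2$. Define

$$\mathbf e=\mathbf y-\mathbf f,\qquad\mathbf g=\mathbf X^\top\mathbf e,\qquad\ell=\|\mathbf e\|^2,\qquad\Delta=\|\mathbf y\|^2-\ell,\qquad p_r=\langle\mathbf w_r,\mathbf u\rangle .$$

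The update (1) is exactly gradient descent on $F=\ell/2$ with step $h$, where

$$-\nabla F=(\mathbf g\mathbf a^\top,\ \mathbf A^\top\mathbf g),\qquad D:=\|\nabla F\|^2=\|\mathbf g\|^2\|\mathbf a\|^2+\|\mathbf A^\top\mathbf g\|^2. \tag{6}$$

The original quantities are recovered by

$$v_r^{\rm orig}=\frac{2K}{\sqrt\Gamma}\cdot\frac{v_r}{\omega},\qquad\rho_r(t)=2K\sqrt{\frac\gamma\Gamma}\cdot\frac{p_r(t)-p_r(0)}{\omega},\qquad L=\Theta(s^2)\,\ell. \tag{7}$$

The main lemma is deterministic.

**Lemma 5.1.** *Assume (5), $h\le1/40$ and $\|\boldsymbol\theta(0)\|\le1$.*

*(i) At every step, $\ell^+\le\ell-hD$ and the potential $\|\boldsymbol\theta\|^2+9\|\mathbf e\|$ does not increase. In particular, $\|\mathbf e\|\le2$ and $\|\boldsymbol\theta\|^2\le19$ throughout.*

*(ii) If $\Delta>0$, then $\ell^+/\Delta^+\le(1-h/43)\,\ell/\Delta$.*

*(iii) If $\|\boldsymbol\theta(k)\|\ge8\|\boldsymbol\theta(0)\|$, then $\Delta(t)$ and $\langle\mathbf y,\mathbf f(t)\rangle$ are at least $\|\boldsymbol\theta(k)\|^2/10$ for all $t\ge k$.*

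### 5.2. The Two Phases

**Phase 1: Feature learning** Let $t_1$ be the first step at which $\|\boldsymbol\theta\|\ge100\,\omega$. By the potential, the weights can grow only if the residual shrinks. Since $\langle\mathbf y,\mathbf f\rangle=\frac1m\sum_rp_rv_r$, this forces both $\mathbf p$ and $\mathbf v$ to grow.

The next two lemmas hold under Assumption 4.1, on the events of Lemmas A.1 and A.2.

**Lemma 5.2.** *We have $t_1=O(h^{-1}\log(\omega/v_0))$, and $\|\mathbf f(t)\|=O(\omega^2)$ for $t\le t_1$. Both $\operatorname{rms}(\mathbf v(t_1))$ and $\operatorname{rms}(\mathbf p(t_1))$ lie in $[10\omega,105\omega]$.*

To treat individual neurons, we compare $(p_r,v_r)$ with a linear recursion. Put

$$\alpha=\max\{v_0,\ 4\sigma_0\sqrt{\log(mn)}\},\qquad\alpha_t=(1+h)^t\alpha .$$

**Lemma 5.3.** *Let $\omega\le\nu\le1/40$. If $\alpha_t\le\nu$, then for every $r$, both $v_r(t)$ and $p_r(t)-p_r(0)$ are within $2\alpha+52\nu^2\alpha_t$ of*

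$$\tfrac12(1+h)^t\big(v_r(0)+p_r(0)\big).$$

**Phase 2: Interpolation** Lemma 5.1(iii) gives $\Delta(t_1)\ge1000\,\omega^2$. Since $\Delta\le2$ and $\ell\le4$, Lemma 5.1(ii) gives

$$\ell(t)\le\frac{2\ell(t)}{\Delta(t)}\le\omega^{-2}e^{-h(t-t_1)/43}\qquad(t\ge t_1). \tag{8}$$

This is the entire proof of the second stage.

## 6. Counterexamples

These examples are not used in the proof. Take Gaussian data with $\boldsymbol\Sigma=\mathbf I_d$, $d=n^2$ and $n\to\infty$. Let $\epsilon=n^{-3}$ and $\eta=c\sqrt{nm}/(s\sqrt\tau)$, so that $h=\Theta(m^{-1/2})$. Unless stated otherwise, $b=1$, $\sigma_y=\sigma_0=0$ and $m=\lceil C\log(2n)\rceil$.

Each example satisfies the assumptions of [1], and each conclusion holds with probability tending to one. Parameters are specified in the original units. The arguments use the rescaled units, with $K=\Theta(1)$.

**Scale** Take $b=1/n$ and $v_0=\Theta(\Gamma^{-1/2})$. After rescaling, $v_0^2=\Theta(\sqrt n)$. Up to sign, all neurons equal one pair $(\mathbf w,v)$. If $hv^2\ge10$ and $h\|\mathbf w\|^2\ge10$, then $|v|\|\mathbf w\|\ge10$, and (5) gives

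$$\|\mathbf w^+\|\ge\tfrac h2v^2\|\mathbf w\|-h|v|-\|\mathbf w\|\ge3\|\mathbf w\|,\qquad|v^+|\ge\tfrac h2\|\mathbf w\|^2|v|-h\|\mathbf w\|-|v|\ge3|v|.$$

Both conditions hold at step 1, where $|v|=v_0$ and $\|\mathbf w\|=hv_0$. The loss therefore diverges, and never falls below $L(0)=\Theta(n^{-2})>4\epsilon$.

**Noise** Take $\sigma_y^2=n$ and $v_0=n^{-4}$. At any step where the first half of (3) holds, Lemma 5.1(iii) applies with $k=t$. With Cauchy–Schwarz it gives $\operatorname{rms}(\mathbf p)\ge\operatorname{rms}(\mathbf v)/10$. Hence $\operatorname{rms}(\boldsymbol\rho)=\Omega(\sqrt{\gamma/\Gamma_0})=\Omega(\sqrt n)$, and (3) holds at no step.

**Transition time** Take $v_0=\Theta(\Gamma^{-1/2})$, so that $t_1=O(T)$ and $\omega\to0$. For any fixed $C_1>0$, the step $t=\lceil C_1T\log(1/v_0)\rceil$ has $h(t-t_1)\to\infty$. By (8), $\|\mathbf y\|^2/\Delta=1+\ell/\Delta=o(\omega^{-2})$ at that step. Thus $\frac1m\sum_rp_rv_r\ge\Delta/2\gg\omega^2$, which contradicts (3).

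**Individual neurons** Take $m=n$, $v_0=n^{-4}$ and $\sigma_0=v_0/\sqrt{\log n}$. After rescaling, $\omega=\Theta(n^{-5/4})$ and $\alpha=4\sqrt2\,v_0=o(\omega)$. Each neuron independently satisfies $|v_r(0)+p_r(0)|\le\sigma_0$ with probability at least $(2\pi n)^{-1/2}$, so some neuron $r$ does. Also, at least $m/3$ neurons $j$ satisfy $|v_j(0)+p_j(0)|\ge v_0$.

Apply Lemma 5.3 with $\nu=1/n$. While $\alpha_t\le\nu$,

$$|v_r(t)|=o(\alpha_t)+o(\omega),\qquad|v_j(t)|\ge\alpha_t/12-o(\omega),$$

so these cannot both be $\Theta(\omega)$. At the last such step, $\|\boldsymbol\theta\|=\Omega(\nu)$. From then on, Lemma 5.1(iii) gives $\frac1m\sum_ip_iv_i=\Omega(\nu^2)\gg\omega^2$. Again (3) holds at no step.

## 7. Conclusion and Discussion

Both stages of training follow from a monotone potential and a logistic inequality for the loss. Individual neurons need to be followed only while they are small, and only to obtain the conclusion that concerns them. We have not treated the tangent kernel estimates in the lemmas of [1], which are not part of its main theorem. The scalar output is essential to our inequality: with several outputs there can be saddle points at which $\ell$ and $\Delta$ are both positive.

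## A. Preliminary Lemmas

We use the following case of Bernstein's inequality [13, Theorem 2.8.2]. Let the $\xi_j$ be independent, with $\mathbb E\xi_j^2=1$ and bounded sub-Gaussian norms, and let $\mu_j>0$. Then, for a constant $c_0>0$,

$$\Pr\Big(\Big|\sum_j\mu_j(\xi_j^2-1)\Big|>\frac16\sum_j\mu_j\Big)\le2\exp\Big(-c_0\frac{\sum_j\mu_j}{\max_j\mu_j}\Big). \tag{9}$$

**Lemma A.1.** *In the original units, under condition 6, with probability $1-O(n^{-2})$ we have $\|\mathbf X\mathbf X^\top-\tau\mathbf I\|\le\tau/3$ and $\gamma=\Theta(\Gamma)$.*

*Proof.* For a unit vector $\mathbf q\in\mathbb R^n$ we have $\|\mathbf X^\top\mathbf q\|^2=\sum_j\lambda_j\xi_j^2$, where the variables $\xi_j=\sum_iq_iz_{ij}$ satisfy the hypotheses of (9). The unit sphere has a $1/4$-net of size at most $9^n$. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on that net [13, Sections 4.2 and 4.4]. The first claim therefore fails with probability at most $2\cdot9^ne^{-c_0Cn}$.

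Applying (9) to the variables $y_i/s$ gives $\|\mathbf y\|^2=\Theta(ns^2)$, except with probability $2e^{-c_0n}$. Hence $\gamma=\Theta(\Gamma)$. ∎

**Lemma A.2.** *In the rescaled units, under Assumption 4.1 and conditionally on data satisfying Lemma A.1, the following hold with probability $1-O(n^{-2})$:*

$$\|\boldsymbol\theta(0)\|\le\omega,\qquad\|\mathbf A(0)^\top\mathbf u\|^2\ge\sigma_0^2/2,\qquad|\langle\mathbf y,\mathbf f(0)\rangle|\le2\sigma_0v_0\sqrt{(\log n)/m}, \tag{10}$$

*and, for all $r\ne j$,*

$$|p_r(0)|\le\frac\alpha2,\qquad\|\mathbf w_r(0)\|\le\sigma_0\sqrt n+\frac\alpha2,\qquad|\langle\mathbf X\mathbf w_r(0),\mathbf X\mathbf w_j(0)\rangle|\le\alpha\|\mathbf w_j(0)\|. \tag{11}$$

*Proof.* The $\mathbf w_r(0)$ are independent $\mathcal N(\mathbf 0,\sigma_0^2\mathbf I)$ vectors in the $n$-dimensional row space. By (9), except with probability $4e^{-c_0m}$, we have $\|\mathbf A(0)\|_F^2\le2n\sigma_0^2$ and $\|\mathbf A(0)^\top\mathbf u\|^2\ge\sigma_0^2/2$. These give the first two bounds in (10). The third holds because $\langle\mathbf y,\mathbf f(0)\rangle\sim\mathcal N(0,\sigma_0^2v_0^2/m)$.

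For (11), recall that a 1-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $x$ with probability at most $2e^{-x^2/2}$. Take $x=2\sqrt{\log(mn)}$, and condition on $\mathbf w_j(0)$ for the last bound. Each of the $m^2+m$ inequalities then fails with probability at most $2(mn)^{-2}$. ∎

## B. Stage-wise Analysis of Gradient Descent

*Proof of Lemma 5.1.* We have $\langle\mathbf e,\mathbf f\rangle=\langle\mathbf A^\top\mathbf g,\mathbf a\rangle$, $\|\mathbf e\|^2\le2\|\mathbf g\|^2$ and $\|\mathbf f\|\le\|\boldsymbol\theta\|\|\mathbf a\|$. Applying AM–GM to the two terms of $D$ in (6), and then keeping only its first term, gives

$$\|\mathbf e\|\,|\langle\mathbf e,\mathbf f\rangle|\le D,\qquad\|\mathbf e\|^2\|\mathbf f\|^2\le2\|\boldsymbol\theta\|^2D. \tag{12}$$

(i) The second derivative of $F$ in a direction $(\mathbf A',\mathbf a')$ is

$$\|\mathbf X(\mathbf A'\mathbf a+\mathbf A\mathbf a')\|^2-2\langle\mathbf e,\mathbf X\mathbf A'\mathbf a'\rangle .$$

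So the Hessian has norm at most $\|\boldsymbol\theta\|^2+\|\mathbf e\|\le\frac32\|\boldsymbol\theta\|^2+\sqrt2$. In particular, $\nabla F$ is 40-Lipschitz on the ball $\|\boldsymbol\theta\|\le5$.

Initially $\|\mathbf e\|\le\sqrt2+\frac12\le2$, and the potential is at most $19$. Suppose these two bounds hold at some step. We may assume $\mathbf e\ne\mathbf 0$, since otherwise nothing moves. Then $\|\boldsymbol\theta^+\|\le(1+2h)\|\boldsymbol\theta\|\le5$, so Taylor's theorem gives $\ell^+\le\ell-hD$. It follows that $hD\le2\|\mathbf e\|(\|\mathbf e\|-\|\mathbf e^+\|)$. By (12),

$$\|\boldsymbol\theta^+\|^2-\|\boldsymbol\theta\|^2=4h\langle\mathbf e,\mathbf f\rangle+h^2D\le\Big(\frac4{\|\mathbf e\|}+h\Big)hD\le9\big(\|\mathbf e\|-\|\mathbf e^+\|\big).$$

Thus neither $\|\mathbf e\|$ nor the potential increases, and (i) follows by induction.

(ii) Since $\Delta=2\langle\mathbf e,\mathbf f\rangle+\|\mathbf f\|^2$, (12) gives the logistic inequality

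$$\ell\,\Delta\le2\big(\|\mathbf e\|+\|\boldsymbol\theta\|^2\big)D\le42D.$$

Therefore $\ell^+\le\ell(1-h\Delta/42)$ and $\Delta^+\ge\Delta(1+h\ell/42)$. The quotient of the two factors is

$$1-\frac{h\|\mathbf y\|^2}{42+h\ell}\le1-\frac h{43}.$$

(iii) By (i) and $\|\mathbf e(0)\|\le\|\mathbf y\|+\|\boldsymbol\theta(0)\|^2/2$,

$$9\big(\|\mathbf y\|-\|\mathbf e(t)\|\big)\ge\|\boldsymbol\theta(k)\|^2-\tfrac{11}2\|\boldsymbol\theta(0)\|^2\ge\tfrac9{10}\|\boldsymbol\theta(k)\|^2 .$$

Both $\Delta$ and $\langle\mathbf y,\mathbf f\rangle=\|\mathbf y\|^2-\langle\mathbf y,\mathbf e\rangle$ are then at least $\|\mathbf y\|(\|\mathbf y\|-\|\mathbf e\|)$, and $\|\mathbf y\|\ge1$. ∎

*Proof of Lemma 5.2.* We first show that $\Delta$ becomes positive. At time zero, $\|\mathbf f\|\le\omega v_0$. So $-\nabla F$ differs from $(\mathbf u\mathbf a^\top,\mathbf A^\top\mathbf u)$ by at most $\omega^2v_0$ in norm, and (10) gives $D(0)\ge(v_0^2+\sigma_0^2)/8$. By (10) and conditions 1 and 5,

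$$-\Delta(0)=\|\mathbf f(0)\|^2-2\langle\mathbf y,\mathbf f(0)\rangle\le\omega^2v_0^2+4\sigma_0v_0\sqrt{(\log n)/m}\le D(0)/640 .$$

The Lipschitz bound on $\nabla F$ gives $\sqrt{D^+}\ge(1-40h)\sqrt D$. Hence $D(t)\ge D(0)/4$ for $t<t_0:=\lceil1/(80h)\rceil$. Summing $\Delta^+\ge\Delta+hD$ over these steps yields

$$\Delta(t_0)\ge\Delta(0)+D(0)/320\ge D(0)/640=\Omega(v_0^2).$$

By Lemma 5.1(ii), $\ell(t)/\Delta(t)\le O(v_0^{-2})\,e^{-h(t-t_0)/43}$ for $t\ge t_0$. For $t_0\le t<t_1$ we also have $\|\mathbf f\|=O(\omega^2)$, so $\ell/\Delta=\Omega(\omega^{-2})$. Since $\omega/v_0\ge2$, these two bounds force $t_1=O(h^{-1}\log(\omega/v_0))$.

One step multiplies $\|\boldsymbol\theta\|$ by at most $1+2h$, so $\|\boldsymbol\theta(t)\|\le105\omega$ for $t\le t_1$. This gives the bound on $\mathbf f$ and both upper bounds. At $t_1$, Cauchy–Schwarz and Lemma 5.1(iii) give

$$\operatorname{rms}(\mathbf p)\operatorname{rms}(\mathbf v)\ge\langle\mathbf y,\mathbf f\rangle\ge\|\boldsymbol\theta\|^2/10 .$$

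Each factor is at most $\|\boldsymbol\theta\|$, so each is at least $\|\boldsymbol\theta\|/10\ge10\omega$. ∎

*Proof of Lemma 5.3.* Since $\mathbf g=\mathbf u-\mathbf X^\top\mathbf f$,

$$\binom{p_r}{v_r}^{+}=\mathbf M\binom{p_r}{v_r}-h\binom{v_r\langle\mathbf X\mathbf u,\mathbf f\rangle}{\langle\mathbf X\mathbf w_r,\mathbf f\rangle},\qquad\mathbf M=\begin{pmatrix}1&h\\h&1\end{pmatrix}. \tag{13}$$

The matrix $\mathbf M$ has norm $1+h$ with respect to the maximum norm. Put $\delta=\min\{\nu,\sqrt n\,\alpha\}$. Since $\sigma_0\sqrt n\le\delta/2$ and $\alpha\le\delta$, (11) gives $\|\mathbf w_r(0)\|\le\delta$.

Assume inductively that $|v_r(k)|\le2\alpha_k$ for all $r$ and all $k<t$. Since $\|\mathbf g\|\le2$ and $h\sum_{i<k}\alpha_i\le\alpha_k$, for $k<t$ we have

$$\|\mathbf w_r(k)-\mathbf w_r(0)\|\le4\alpha_k,\qquad\|\mathbf w_r(k)\|\le5\nu,\qquad\|\mathbf f(k)\|\le10\nu\alpha_k .$$

Each inner product $\langle\mathbf X\mathbf w_r,\mathbf X\mathbf w_j\rangle$ has therefore moved by at most $24\nu\alpha_k$. By (11),

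$$|\langle\mathbf X\mathbf w_r(k),\mathbf X\mathbf w_j(k)\rangle|\le\delta^2\,\mathbf 1_{r=j}+25\nu\alpha_k .$$

As $\mathbf f=\frac1m\sum_jv_j\mathbf X\mathbf w_j$, both entries of the last vector in (13) are at most $2\alpha_k(\delta^2/m+25\nu\alpha_k)$ in absolute value. Unrolling (13) gives

$$\left\|\binom{p_r(t)}{v_r(t)}-\mathbf M^t\binom{p_r(0)}{v_r(0)}\right\|_\infty\le2\alpha_t\Big(\frac{ht\delta^2}m+25\nu^2\Big)\le52\nu^2\alpha_t. \tag{14}$$

For the last inequality, $\alpha_t\le\nu$ implies $ht\le2\log(\nu/\alpha)\le\log(n\nu^2/\delta^2)\le\log n+\nu^2/\delta^2$. Hence $ht\delta^2\le(1+\log n)\nu^2\le m\nu^2$.

By (14), $|v_r(t)|\le(1+52\nu^2)\alpha_t\le2\alpha_t$, which closes the induction. The lemma now follows from (14), the bound $|p_r(0)|\le\alpha/2$, and

$$\mathbf M^t\binom pv=\frac{(1+h)^t(p+v)}2\binom11+\frac{(1-h)^t(p-v)}2\binom1{-1}.\qquad∎$$

*Proof of Theorem 4.1.* Work on the events of Lemmas A.1 and A.2, and convert to the original units by (7). The loss is non-increasing by Lemma 5.1(i). Lemma 5.2 gives (2) and the loss estimate for $t\le t_1$. Since $\operatorname{rms}(\mathbf p(0))\le\omega$, it also gives both root-mean-square estimates. Stage 2 is (8).

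Finally, suppose $4\sigma_0\sqrt{\log(mn)}\le v_0$. Then $\alpha=v_0\le\omega/2$ and $|p_r(0)|\le v_0/2$. Apply Lemma 5.3 with $\nu=600\omega$. While $\alpha_t\le\nu$, the numbers $v_r(t)$ and $p_r(t)-p_r(0)$, multiplied by the sign of $v_r(0)$, lie in

$$[\alpha_t/5-\omega,\ \alpha_t+\omega]. \tag{15}$$

If also $t<t_1$, then $\operatorname{rms}(\mathbf v(t))<100\omega$, so $\alpha_t<505\omega$ and $\alpha_{t+1}\le\nu$. Thus (15) holds up to and including $t_1$. At that step, $\operatorname{rms}(\mathbf v(t_1))\ge10\omega$ forces $\alpha_{t_1}\ge9\omega$.

Hence $9\omega\le(1+h)^{t_1}v_0\le600\omega$, which gives $t_1=\Theta(h^{-1}\log(\omega/v_0))$. At $t_1$, the interval (15) is contained in $[4\omega/5,\,601\omega]$. By (7), this gives the signs and sizes claimed for every neuron. ∎
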